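# A Coupled Enhancement of the Convexly Constrained LiGME Model and Its Necessity for Debiasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cLiGME model [Yata, Yamagishi, Yamada, 2021] reduces the bias of convex penalties under hard convex constraints. Its enhancement matrix has a zero block for the constraints and, in the standard design, one diagonal block per penalty. We ask what these zero blocks cost. Suppose that the penalties are norms of linear images and that some feasible signal has zero penalty. We prove that such a model can be tuned to reproduce a signal from noiseless data if and only if the signal minimizes each penalty separately, without constraints, among all signals with the same measurements. We then give an explicit coupled matrix that preserves overall convexity. For polyhedral models and small regularization parameters, it reproduces every signal that any convexity-preserving matrix can reproduce. The resulting gap in risk can be polynomial. For bar codes with $k$ bars, one sufficiently narrow, observed through $m$ low frequencies at high SNR, every cLiGME design has risk at least $(1/2-o(1))m\sigma^2$. The coupled design has risk at most $17k\sigma^2$.

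## I. Introduction

Consider recovering $x^\star$ from
$$y=Ax^\star+\varepsilon,\tag{1}$$
where $A$ is linear and $\varepsilon$ is noise. Prior knowledge is commonly expressed by convex penalties $\Psi_i(L_ix)$ and by a convex constraint $\mathfrak Cx\in C$. Convex penalties shrink the components that they should preserve. The LiGME model [2], which builds on [3], [4], counters this by replacing $\Psi=\bigoplus_i\Psi_i$ with its generalized Moreau enhancement
$$\Psi_B(z):=\Psi(z)-\min_v\Big[\Psi(v)+\tfrac12\|B(z-v)\|^2\Big].$$
The matrix $B$ is chosen so that the whole cost stays convex. With $L=(L_i)_i$, the cLiGME model of Yata, Yamagishi and Yamada [1] is
$$\operatorname*{minimize}_{\mathfrak Cx\in C}\ \tfrac12\|y-Ax\|^2+\mu\Psi_B(Lx).\tag{2}$$

In [1, Lemma 1], the model (2) is rewritten as the enhancement of $\Psi\oplus\iota_C$ by $B\oplus O$, where $\iota_C$ is the indicator function. For several penalties, $B$ itself is designed to be block diagonal [1, Prop. 3]. Inside the enhancement, each penalty is therefore unaware of the constraints and of the other penalties. *Do these zero blocks limit how much bias can be removed?*

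Later work has addressed the design of $B$ [5], and extended-valued penalties, existence of minimizers and algorithms [6]. The closest construction is that of Yata and Yamada [7]. They put the indicator of a linear equality constraint into the enhanced function, so that convexity is needed only on a subspace. Lanza et al. [8] enhance a whole regularizer in the signal domain. For unconstrained models, [9] studies solution sets and [10] proves error bounds of the same order as for the convex penalty. To our knowledge, the question above has not been studied.

In this paper, we identify exactly which signals a block diagonal design can reproduce, and we bound its error from below uniformly over all tunings (Theorem 1). We remove the obstruction by an explicit coupled matrix (Theorem 2), to which the algorithm of [1] adapts (Proposition 1). Section IV proves polynomial gaps in risk, one caused by the zero block on the constraint (Theorem 3) and one by the zero blocks between penalties (Theorem 4).

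Several tools come from convex regularization: Bregman estimates under a source condition [11], minimum-norm certificates and the use of Bernstein's inequality [12], risk bounds through cones [13], and sign polynomials for binary signals [14].

## II. Preliminaries

All spaces are finite dimensional real Hilbert spaces. We write $P_S$ for the metric projection onto the closure of a convex set $S$. For a convex function $\varphi$, we write $\partial\varphi$, $\varphi^*$, $\operatorname{Prox}_\varphi$ and $\varphi'(x;d)$ for its subdifferential, conjugate, proximity operator and directional derivative. It is *polyhedral* if its epigraph is a polyhedron.

**Fact 1.** Let $\varphi\ge0$ be polyhedral, let $T$ be linear, and let $\partial\varphi(z^\star)\cap\operatorname{ran}T^*\ne\emptyset$. Then there is $c>0$ such that
$$\|T(z-z^\star)\|<c\ \Longrightarrow\ \partial\varphi(z)\cap\operatorname{ran}T^*\subset\partial\varphi(z^\star).$$

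Indeed, $g(b):=\inf\{\varphi(z)\mid Tz=b\}$ is polyhedral [15, Cor. 19.3.1]. Moreover, $T^*a\in\partial\varphi(z)$ holds exactly when $g(Tz)=\varphi(z)$ and $a\in\partial g(Tz)$. Finally, $\partial g(b)\subset\partial g(Tz^\star)$ for $b$ near $Tz^\star$, because inactive affine pieces and constraints stay inactive.

## III. Separated and coupled enhancements

The proofs for Sections III and IV are in the appendices.

### A. The model with a general enhancement matrix

**Problem 1 (cLiGME model with general $B_c$).** Let $\Psi_i$ be finitely many norms, with any weights absorbed. Let $C$ be closed and convex with $0\in\operatorname{ri}(C-\operatorname{ran}\mathfrak C)$. Set
$$L_c:=(L,\mathfrak C),\qquad \boldsymbol\Psi:=\Psi\oplus\iota_C,\qquad K:=\mathfrak C^{-1}(C),$$
$$R_i:=\Psi_i\circ L_i,\qquad R:=\textstyle\sum_iR_i,\qquad F:=R+\iota_K=\boldsymbol\Psi\circ L_c .$$
For $\mu>0$ and a linear operator $B_c$, minimize
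$$J(x):=\tfrac12\|y-Ax\|^2+\mu F(x)-\mu M(L_cx),$$
where
$$M(z):=\min_v\Big[\boldsymbol\Psi(v)+\tfrac12\|B_c(z-v)\|^2\Big].\tag{3}$$

The qualification on $C$, also assumed in [1], gives $\partial F=L_c^*\circ\partial\boldsymbol\Psi\circ L_c$. We call a design $(\mu,B_c)$ *admissible* if the minimum in (3) is always attained and the overall convexity condition
$$(\forall d)\qquad\mu\|B_cL_cd\|^2\le\|Ad\|^2\tag{4}$$
holds. We call it *separated* if $B_c=(\bigoplus_iB_i)\oplus O$. Throughout, $x^\star\in K$, $y$ follows (1), $\hat x$ is any minimizer of $J$, and $h:=\hat x-x^\star$.

**Remark 1 (Scope of separated designs).** Regarding $\Psi$ as a single norm makes (2) separated for every $B$. The plain convex model is the case $B=O$. A nonzero diagonal block for the constraint would not change $J$, because its contribution to $M$ vanishes on $C$.

**Lemma 1 (Optimality condition).** For an admissible design, $M$ is differentiable, and
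$$\nabla M(z)=B_c^*B_c(z-v)\in\partial\boldsymbol\Psi(v)$$
for every minimizer $v$ in (3). The map $G:=L_c^*\circ\nabla M\circ L_c$ takes values in $\operatorname{ran}A^*$ and satisfies
$$\langle G(x+d)-G(x),d\rangle\le\|B_cL_cd\|^2.\tag{5}$$
A point $\hat x$ minimizes $J$ if and only if
$$\xi:=\mu^{-1}A^*(y-A\hat x)+G(\hat x)\in\partial F(\hat x).\tag{6}$$

We say that $x^\star$ is *certified by $A$* if $\partial F(x^\star)\cap\operatorname{ran}A^*\neq\emptyset$. For polyhedral $F$, this means exactly that $x^\star$ solves
$$\text{minimize } R(x)\quad\text{subject to } x\in K,\ Ax=Ax^\star.\tag{7}$$
By (6), every output of every admissible design is certified. The certified signals are thus the most that any design could reproduce.

### B. What a separated design can achieve

Define
$$R_A(x):=\sum_i\min\{R_i(x')\mid Ax'=Ax\},\qquad \Delta:=R-R_A\ge0 .$$
Each minimum is taken separately and without the constraint. Hence $\Delta$ does not depend on $K$.

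**Theorem 1 (Limits of separated designs).** Suppose that $Lx_0=0$ for some $x_0\in K$.

(a) There is an admissible separated design for which $x^\star$ minimizes $J$ at $\varepsilon=0$ if and only if $\Delta(x^\star)=0$.

(b) Let $x^\star$ be certified by $A$ and let $\varepsilon=0$. There is $c_0>0$ such that every admissible separated design satisfies
$$\|Ah\|\ge\frac{\mu\,\Delta(x^\star)}{\|A(x^\star-x_0)\|+c_0\mu}.$$

(c) Suppose that $\partial F(x)\cap\operatorname{ran}A^*\subset\partial F(x^\star)$ whenever $\|A(x-x^\star)\|<c$. Define the convex cone
$$\mathcal G:=\{d\mid F'(x^\star;d)+R_A(d)\le0\}.$$
Then, for every $\varepsilon$ and every admissible separated design,
$$\|Ah\|\ge\min\{c,\ \|P_{A\mathcal G}\,\varepsilon\|\}.$$

By Fact 1, some $c>0$ as in (c) exists if $F$ is polyhedral and $x^\star$ is certified. The bound in (c) involves neither $\mu$ nor $B$. It therefore holds even if both are tuned with knowledge of $x^\star$ and $\varepsilon$. The point $x_0$ exists in all four experiments of [1], where a constant image is feasible.

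**Remark 2 (Requiring convexity only on $K$).** Suppose that $x_0\in\operatorname{ri}K$ or that $\Psi$ is polyhedral. Then convexity of $J$ for a separated design forces (4) on $V:=\operatorname{span}(K-x_0)$. The unconstrained case is [2, Prop. 1].

To see this, note that near $x_0$ the minimum defining $\Psi_B(Lx)$ is attained at $v=0$. On $K$ near $x_0$, the function $J-\mu R$ is thus quadratic with Hessian $A^*A-\mu L^*B^*BL$. The function $R$ is affine along rays from $x_0$. If $\Psi$ is polyhedral, $R$ is also affine on relatively open subsets of $K$ arbitrarily near $x_0$. Under either hypothesis, the Hessian must be positive semidefinite on $V$.

Theorem 1 then applies to the model restricted to $x_0+V$. Dropping (4) in favor of mere convexity lets a separated design exploit the affine hull of $K$ for exact reproduction, and nothing else about $K$.

### C. How to choose $B_c$ to remove the bias

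Let $E$ satisfy $EL_c=\operatorname{Id}$. If one constraint acts on $x$ directly, $E$ simply reads off that block. Otherwise, append the void constraint that $x$ lies in the whole space. Fix $\theta\in(0,1)$ and an orthogonal projection $\Pi$, and put $A_0:=\Pi A$. The *coupled design* is
$$B_c:=\sqrt{\theta/\mu}\;W,\qquad Wz:=\big(A_0Ez,\ z-L_cEz\big).\tag{8}$$

The second component of $W$ asks the blocks of $v$ in (3) to describe one common signal. It vanishes on $\operatorname{ran}L_c$, so it costs nothing in (4). The design needs no eigendecomposition, no rank condition on the $L_i$, and no weights dividing $A^*A$ among the penalties.

**Theorem 2 (Debiasing by the coupled design).** Assume $\operatorname{null}A_0\cap\operatorname{null}L=\{0\}$.

(a) The design (8) is admissible, and $J$ has a minimizer for every $y$.

(b) If $x^\star$ is certified by $A_0$, then for all $\mu$ and $\varepsilon$,
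$$\|Ah\|\le\frac{\|\varepsilon\|+\mu\,\eta(\mu)}{1-\theta},$$
where $\eta(\mu)$ is independent of $\varepsilon$ and tends to $0$ as $\mu\to0$. If $\boldsymbol\Psi$ is polyhedral, then for all small $\mu$ we have $\eta(\mu)=0$, and $x^\star$ minimizes $J$ at $\varepsilon=0$.

(c) Put $\Lambda(d):=F(x^\star+d)-F(x^\star)-\langle G(x^\star),d\rangle$. Suppose that $\Lambda\ge\beta\operatorname{dist}(\cdot,S)$ for a subspace $S$, and that $\|A\|_{\rm op}\|\varepsilon\|\le\mu\beta$. Then
$$\|Ah\|\le\frac{\|P_{AS}\,\varepsilon\|}{1-\theta}.$$

Take $\Pi=\operatorname{Id}$ and a certified signal with $\Delta(x^\star)>0$. Every separated design has bias at least of order $\mu$, while the coupled design has bias $o(\mu)$. This also covers nuclear norms and semidefinite constraints. In the polyhedral case, one signal-independent $W$ reproduces every solution of (7) for small $\mu$, which is best possible by Lemma 1.

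**Remark 3 (Nonnegative sparse vectors).** Let $R=\|\cdot\|_1$ and $K=\mathbb R_+^n$. The model (2) can reproduce $x^\star$ exactly when $x^\star$ solves *signed* basis pursuit. The coupled model can do so exactly when $x^\star$ solves *nonnegative* basis pursuit. For Gaussian $A$, these events have two different phase transitions [16].

### D. A proximal splitting algorithm

Theorem 1 of [1] enhances only a finite and even function, so it does not apply to (8) as stated. Its iteration, and the convergence argument of [2], carry over as follows (see also [6]).

**Proposition 1 (Convergence to a global minimizer).** In Theorem 2, put $Q:=B_c^*B_c$, and choose $\tau_1>\|A^*A+\mu L_c^*L_c\|_{\rm op}$ and $\tau_2>2\mu\|Q\|_{\rm op}$. From any initial point, the iteration
$$\begin{aligned}
x^+&=x-\tau_1^{-1}\big[A^*(Ax-y)-\mu L_c^*Q(L_cx-v)+\mu L_c^*w\big],\\
v^+&=\operatorname{Prox}_{(\mu/\tau_2)\boldsymbol\Psi}\big[v+(\mu/\tau_2)Q(L_c(2x^+-x)-v)\big],\\
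w^+&=(\operatorname{Id}-\operatorname{Prox}_{\boldsymbol\Psi})\big(w+L_c(2x^+-x)\big)
\end{aligned}$$
converges, and the limit of $x$ minimizes $J$.

Each step uses only matrix–vector products, the proximity operators of the $\Psi_i$, and $P_C$.

## IV. Risk in two restoration scenarios

Let $\varepsilon$ be white Gaussian noise of variance $\sigma^2$. The *risk* is $\mathbb E\|A(\hat x-x^\star)\|^2$. In the lower bounds, the design and the minimizer may depend measurably on $x^\star$ and $\varepsilon$. By Remark 2, these bounds cover every separated design with a convex cost.

### A. Bar code super-resolution

Index pixels by $\mathbb Z_n$ and put $(Dx)_j:=x_{j+1}-x_j$. Take $R=\|D\cdot\|_1$, $\mathfrak C=\operatorname{Id}$ and $C=[0,1]^n$. Let $\mathcal T_f$ be the real trigonometric polynomials of period $n$ and degree at most $f<n/2$, identified with their samples. The blur is the orthogonal projection $A=\Pi_f$ onto $\mathcal T_f$, of rank $m:=2f+1$.

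A *bar code with $k'\ge1$ bars* consists of $2k'$ nonempty runs, alternately of ones and zeros. Consecutive runs are either adjacent or separated by one *gray* pixel with a value in $(0,1)$, which models a subpixel edge. Let $\ell$ be the length of the shortest run, and let $\gamma$ be the smallest nonzero $|(Dx^\star)_j|$.

**Theorem 3 (Cost of the zero block on the constraint).** Let $x^\star$ be a bar code with at most $k$ bars. Assume
$$k\le f\le \frac{n}{10\ell},\qquad 0<\sigma\le\gamma n^{-8k-5}.$$

(a) No admissible separated design reproduces $x^\star$ from noiseless data. For every positive odd $\nu\le m$, the risk of such designs is at least
$$\left(\frac{\nu}{2\,(1+6\nu\ell\sqrt m/n)^2}-\frac1n\right)\sigma^2 .$$

(b) Use (8) with $E(z_1,z_2)=z_2$, $\Pi=\Pi_k$ and $\theta=1/2$. For $\mu\le\gamma n^{-6k-2}$, the unique minimizer from noiseless data is $x^\star$. For $\mu=\sigma n^{2k+3}$, the risk is at most $17k\sigma^2$.

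Choosing $\nu\approx\sqrt m$ gives a lower bound of order $\sqrt m\,\sigma^2$ for large $m$. If $\ell m^{3/2}/n\to0$, choosing $\nu=m$ gives $(1/2-o(1))m\sigma^2$. For comparison, the raw estimate $Ay$ has risk $m\sigma^2$. If there are $2k$ gray pixels, least squares that is told everything except their values has risk $2k\sigma^2$.

For sufficiently narrow bars, the best cLiGME design therefore gains at most a factor of about two over the raw data. The coupled design comes within a constant of the oracle.

**Remark 4 (The cutoff $n/\ell$ has the right order).** For $f\ge128$, any signs at points separated by at least $2n/f$ are interpolated by an element of $\mathcal T_f$ bounded by one [17, Prop. 2.1]. Hence a bar code without gray pixels has $\Delta(x^\star)=0$ once $f\ge\max\{128,2n/\ell\}$. Separated designs thus need a cutoff of order $n/\ell$, the Rayleigh scale, whereas $f=k$ suffices after coupling.

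### B. Deinterlacing with anisotropic total variation

Consider images on $\mathbb Z_N^2$ with $N\ge4$ even. Let $R_1=\|D_{\rm H}\cdot\|_1$ and $R_2=\|D_{\rm V}\cdot\|_1$ be the periodic versions of the horizontal and vertical penalties in [1, Sec. IV]. The constraint is void, with $\mathfrak C=\operatorname{Id}$, and $A$ sets all odd rows to zero. Let $x^\star$ be the indicator of two adjacent columns.

**Theorem 4 (Cost of the zero blocks between penalties).**

(a) Admissible designs with $B=B_1\oplus B_2$ satisfy $\liminf_{\sigma\to0}\text{risk}/\sigma^2\ge N/81$.

(b) Use (8) with $\Pi=\operatorname{Id}$ and with $E$ reading off the constraint block. For every sufficiently small fixed $\mu$,
$$\limsup_{\sigma\to0}\text{risk}/\sigma^2\le2/(1-\theta)^2 .$$

Here least squares with known edges has risk $2\sigma^2$.

## V. Conclusion

In the cLiGME model, constraints do not enlarge the class of signals that can be reproduced without bias, beyond what their affine hull provides. A block diagonal design is further limited by its weakest penalty. An explicit coupling removes both limitations while keeping overall convexity and proximal splitting. The risk comparisons concern the error after applying $A$, at high SNR. The exponents in Theorem 3 are not optimized, and the size of the gap at moderate noise remains open.

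## Appendix A: Proof of Lemma 1

Let $v$ attain (3). Its optimality condition is $u:=B_c^*B_c(z-v)\in\partial\boldsymbol\Psi(v)$. For every increment $d$,
$$0\le M(z+d)-M(z)-\langle u,d\rangle\le\tfrac12\|B_cd\|^2 .$$
The upper bound follows by using the same $v$ at $z+d$. The lower bound follows by adding the subgradient inequalities of $\boldsymbol\Psi$ at $v$ and of $\frac12\|B_c\cdot\|^2$ at $z-v$. Thus $\nabla M(z)=u$.

Adding the upper bounds for $(z,d)$ and $(z+d,-d)$ gives (5). By (4), $G(x)\in\operatorname{ran}(B_cL_c)^*\subset\operatorname{ran}A^*$. By (4) and (5), the function $\frac12\|y-A\cdot\|^2-\mu M\circ L_c$ has a monotone gradient, so it is convex. Fermat's rule gives (6). ∎

## Appendix B: Proof of Theorem 1

For a separated design, Lemma 1 gives $G(x)=\sum_iL_i^*u_i$, where $u_i\in\operatorname{ran}B_i^*$ and $u_i$ lies in the dual unit ball $\partial\Psi_i(0)$. By (4), *each* $B_iL_i$ vanishes on $\operatorname{null}A$. Hence $\langle u_i,L_id\rangle=\langle u_i,L_id'\rangle\le R_i(d')$ whenever $Ad'=Ad$. Minimizing over $d'$, summing over $i$, and doing the same for $-d$ gives
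$$(\forall x,d)\qquad|\langle G(x),d\rangle|\le R_A(d).\tag{9}$$

The seminorm $R_A$ vanishes at $x_0$ and on $\operatorname{null}A$. Since $F(x_0)=0$, (6) gives $R(\hat x)\le\langle\xi,\hat x-x_0\rangle$. With (9), we obtain
$$\langle y-A\hat x,A(\hat x-x_0)\rangle\ge\mu\Delta(\hat x).\tag{10}$$

(a) Necessity follows from (10). Conversely, let $\Delta(x^\star)=0$. Then $x^\star$ minimizes each $R_i$ on $x^\star+\operatorname{null}A$. So there are $u_i\in\partial\Psi_i(L_ix^\star)$ and $q_i$ with $L_i^*u_i=A^*q_i$.

If $R_i(x^\star)=0$, take $u_i=0$ and $B_i=O$. Otherwise take $B_i:=R_i(x^\star)^{-1/2}\langle u_i,\cdot\rangle$. Then $B_iL_id$ is a fixed multiple of $\langle q_i,Ad\rangle$, so (4) holds for small $\mu$. Also $B_i^*B_iL_ix^\star=u_i\in\partial\Psi_i(0)$, so the $i$th inner minimum is attained at $0$. Hence $G(x^\star)=\sum_iL_i^*u_i\in\partial F(x^\star)$, which is (6).

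(b) Let $A^*p\in\partial F(x^\star)$. Then $R(\hat x)\ge R(x^\star)+\langle p,Ah\rangle$ and $R_A(\hat x)\le R_A(x^\star)+R_A(h)$. Therefore $\Delta(\hat x)\ge\Delta(x^\star)-c_0\|Ah\|$, with $c_0>0$ independent of the design. At $\varepsilon=0$, the left side of (10) is at most $\|Ah\|\,\|A(x^\star-x_0)\|$. Rearranging proves (b).

(c) Suppose $\|Ah\|<c$. The vector $\xi$ in (6) lies in $\operatorname{ran}A^*$, so $\xi\in\partial F(x^\star)$. For $d\in\mathcal G$, (9) gives
$$\mu^{-1}\langle\varepsilon-Ah,Ad\rangle=\langle\xi-G(\hat x),d\rangle\le F'(x^\star;d)+R_A(d)\le0 .$$
Thus $b:=P_{A\mathcal G}\,\varepsilon$ satisfies $\|b\|^2=\langle\varepsilon,b\rangle\le\langle Ah,b\rangle$, and so $\|b\|\le\|Ah\|$. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 1

**Theorem 2.** From (8),
$$WL_c=(A_0,O),\qquad\operatorname{null}W=L_c(\operatorname{null}A_0),\qquad\operatorname{ran}W^*=\{u\mid L_c^*u\in\operatorname{ran}A_0^*\}.\tag{11}$$

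(a) We have $\mu\|B_cL_cd\|^2\le\theta\|Ad\|^2$, which gives (4). By (11) and the null space assumption, $v=(v_1,v_2)\mapsto\Psi(v_1)+\|Wv\|$ is a norm. The objective in (3) is therefore coercive, and its minimum is attained.

Since $M\le\boldsymbol\Psi$, the vector $Ax$ is bounded on each sublevel set of $J$. Inserting a fixed $v\in\operatorname{dom}\boldsymbol\Psi$ in (3) shows that $M(L_cx)$ is bounded there, and hence so is $R(x)$. As $R+\|A\cdot\|$ is a norm and $J$ is lower semicontinuous, a minimizer exists.

(b) By (6), $F(\hat x)-F(x^\star)\le\langle\xi,h\rangle$. With (5), this gives
$$(1-\theta)\|Ah\|^2+\mu\Lambda(h)\le\langle\varepsilon,Ah\rangle.\tag{12}$$

Put $z^\star:=L_cx^\star$ and $\mathcal A:=\{a\mid W^*a\in\partial\boldsymbol\Psi(z^\star)\}$. This closed convex set is nonempty by (11) and the chain rule. Let $v_\mu$ attain (3) at $z^\star$, and define
$$a_\mu:=(\theta/\mu)W(z^\star-v_\mu),\qquad\eta(\mu):=\operatorname{dist}(a_\mu,\mathcal A).$$
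By Lemma 1, $W^*a_\mu\in\partial\boldsymbol\Psi(v_\mu)$ and $G(x^\star)=(WL_c)^*a_\mu$. Every $a\in\mathcal A$ satisfies $(WL_c)^*a\in\partial F(x^\star)$. Hence $\Lambda(h)\ge-\eta(\mu)\|Ah\|$, and (12) yields the stated bound.

Monotonicity of $\partial\boldsymbol\Psi$ gives $\langle a_\mu-a,a_\mu\rangle\le0$ for $a\in\mathcal A$, so
$$(\forall a\in\mathcal A)\qquad\|a_\mu\|\le\|a\|.\tag{13}$$
In particular, $Wv_\mu\to Wz^\star$ as $\mu\to0$. For fixed $a\in\mathcal A$ and any $z$, two subgradient inequalities give
$$\boldsymbol\Psi(z)\ge\boldsymbol\Psi(z^\star)+\langle a,W(v_\mu-z^\star)\rangle+\langle a_\mu,W(z-v_\mu)\rangle .$$
Every cluster point of the bounded family $a_\mu$ as $\mu\to0$ thus lies in $\mathcal A$. Hence $\eta(\mu)\to0$.

If $\boldsymbol\Psi$ is polyhedral, Fact 1 with $T=W$ gives $a_\mu\in\mathcal A$ for small $\mu$. Then $G(x^\star)\in\partial F(x^\star)$, which is (6) at $\varepsilon=0$.

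(c) We have
$$\begin{aligned}\langle\varepsilon,Ah\rangle&=\langle P_{AS}\varepsilon,Ah\rangle+\langle\varepsilon-P_{AS}\varepsilon,A(h-P_Sh)\rangle\\&\le\|P_{AS}\varepsilon\|\,\|Ah\|+\mu\beta\operatorname{dist}(h,S).\end{aligned}$$
Insert this in (12). ∎

**Proposition 1.** Define $H:=\operatorname{diag}(A^*A-\mu L_c^*QL_c,\ \mu Q,\ O)\succeq O$ and
$$\mathfrak P:=\begin{bmatrix}\tau_1\operatorname{Id}&-\mu L_c^*Q&-\mu L_c^*\\-\mu QL_c&\tau_2\operatorname{Id}&O\\-\mu L_c&O&\mu\operatorname{Id}\end{bmatrix},\qquad
\mathfrak N(x,v,w):=\begin{bmatrix}\mu L_c^*(Qv+w)-A^*y\\ \mu\partial\boldsymbol\Psi(v)-\mu QL_cx\\ \mu\partial\boldsymbol\Psi^*(w)-\mu L_cx\end{bmatrix}.$$
The operator $\mathfrak N$ is a subdifferential plus a skew linear map, so it is maximally monotone. Solving row by row shows that the iteration applies $T=(\mathfrak P+\mathfrak N)^{-1}(\mathfrak P-H)$.

The quadratic form of $\mathfrak P-H$ equals
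$$\begin{aligned}&\big(\tau_1\|x\|^2-\|Ax\|^2-\mu\|L_cx\|^2\big)+\big(\tau_2\|v\|^2-2\mu\|B_cv\|^2\big)\\&\qquad+\mu\|B_c(L_cx-v)\|^2+\mu\|w-L_cx\|^2 ,\end{aligned}$$
so $\mathfrak P\succ H\succeq O$. In the $\mathfrak P$-norm, $T$ is the composition of the firmly nonexpansive maps $(\operatorname{Id}+\mathfrak P^{-1}\mathfrak N)^{-1}$ and $\operatorname{Id}-\mathfrak P^{-1}H$. It is therefore averaged.

The fixed points of $T$ are the triples in which $v$ attains (3) at $L_cx$, $w\in\partial\boldsymbol\Psi(L_cx)$, and $L_c^*w=\mu^{-1}A^*(y-Ax)+G(x)$. By (6) and the chain rule, their first components are exactly the minimizers of $J$, which exist. The iterates of an averaged map with a fixed point converge to one [2, Fact 2]. ∎

## Appendix D: Proof of Theorem 3

The assumptions imply $n\ge10$. Put $s:=\operatorname{sign}(Dx^\star)$ and $z^\star:=(Dx^\star,x^\star)$.

**Step 1: a certificate.** Let $t_1,\dots,t_{2k'}$ be the transitions of $x^\star$, each a gray pixel or the midpoint between adjacent runs. Define
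$$q(t):=\pm\prod_i\sin\big(\pi(t-t_i)/n\big)\in\mathcal T_k .$$
Each factor has modulus at least $1/n$ at circular distance at least $1/2$ from $t_i$. With the proper sign, $q\ge n^{-2k}$ on the ones, $q\le-n^{-2k}$ on the zeros, and $q=0$ on the gray pixels.

The entries of $D^*s$ are bounded by $2$ and vanish on gray pixels. Hence $p^0:=2n^{2k}q$ satisfies
$$p^0-D^*s\in\partial\iota_K(x^\star),\qquad\|(p^0,s)\|\le3n^{2k+1/2}.\tag{14}$$

**Step 2: stability.** Let $x^\star+d\in K$. The signs of $q$ and $d$ give
$$\sum_{j\text{ not gray}}|d_j|\le n^{2k}|\langle q,d\rangle|\le n^{2k+1/2}\|\Pi_kd\| .$$
For a gray pixel $t_i$, replace the $i$th sine in $q$ by a cosine. The result lies in $\mathcal T_k$, is bounded by one, vanishes on the other gray pixels, and has modulus at least $n^{1-2k}$ at $t_i$. Pairing it with $d$ gives $n^{1-2k}|d_{t_i}|\le2n^{2k+1/2}\|\Pi_kd\|$. Therefore
$$\|d\|_\infty\le n^{4k}\|\Pi_kd\|.\tag{15}$$

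A perturbation smaller than $\gamma$ preserves the signs of the nonzero differences and activates no new bound. Thus
$$\|v-z^\star\|_\infty<\gamma\ \Longrightarrow\ \partial\boldsymbol\Psi(v)\subset\partial\boldsymbol\Psi(z^\star).\tag{16}$$
By (15) and (16), Theorem 1(c) applies with $c=\gamma n^{-4k}/2$.

**Step 3: the narrow run.** Let $b$ be the indicator of a shortest run, with a minus sign if it is a run of zeros. Then $F'(x^\star;-b)=-2$. By linear programming duality,
$$R_A(b)=\max\{\langle u,Db\rangle\mid\|u\|_\infty\le1,\ D^*u\in\mathcal T_f\}.$$
Every feasible $u$ lies in $\mathcal T_f$, since the Fourier multiplier of $D^*$ vanishes only at frequency zero.

Put $U:=\sup_{t\in\mathbb R}|u(t)|$. Bernstein's inequality gives $|u'|\le2\pi fU/n$. Comparing with the nearest pixel then gives $U\le1+\pi fU/n$. Since $\langle u,Db\rangle$ is a difference of two values of $u$ at distance $\ell$,
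$$R_A(b)\le\frac{2\pi f\ell/n}{1-\pi f/n}\le1 .$$
Consequently, $R_A(x^\star)\le R(x^\star-\gamma b)+\gamma=R(x^\star)-\gamma$. So $\Delta(x^\star)>0$, and Theorem 1(a) proves the first claim of (a).

**Step 4: the lower bound.** Write $\nu=2r+1$, $e:=\varepsilon/\sigma$ and $g:=\Pi_re$. Let $\bar g_j$ equal $\max(g_j,0)$ on the zeros of $x^\star$, $\min(g_j,0)$ on its ones, and $g_j$ on its gray pixels.

If $s_j=0$, then $|(D\bar g)_j|\le|(Dg)_j|$. If $s_j\neq0$, then $s_j(D\bar g)_j\le s_j(Dg)_j$. Therefore
$$F'(x^\star;\bar g)+R(\bar g)=2\sum_{s_j=0}|(D\bar g)_j|+2\sum_{s_j\ne0}\max\{s_j(D\bar g)_j,0\}\le2R(g).$$
By Step 3, sublinearity and $R_A\le R$, the direction $d:=\bar g-2R(g)b$ lies in $\mathcal G$.

Put $\alpha:=\mathbb E\|\bar g\|^2=\mathbb E\langle g,\bar g\rangle\ge\nu/2$. The vector $Ae-g$ is independent of $g$, and $R(g)\langle e,Ab\rangle$ is odd in $e$. Hence $\mathbb E\langle e,Ad\rangle=\alpha$. Moreover,
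$$\|Ab\|\le\ell\sqrt{m/n},\qquad\mathbb E R(g)^2\le n\sum_{|j|\le r}(2\pi j/n)^2\le\frac{\pi^2\nu^3}{3n}.$$
Minkowski's inequality and $\nu\le2\alpha$ now give
$$\big(\mathbb E\|Ad\|^2\big)^{1/2}\le\sqrt\alpha+\frac{2\pi\nu^{3/2}\ell\sqrt m}{\sqrt3\,n}\le\sqrt\alpha\,\big(1+6\nu\ell\sqrt m/n\big).$$

Let $Y:=\|P_{A\mathcal G}\,e\|$. Since $\langle e,Ad\rangle\le Y\|Ad\|$, the Cauchy–Schwarz inequality yields
$$\mathbb EY^2\ge\frac{(\mathbb E\langle e,Ad\rangle)^2}{\mathbb E\|Ad\|^2}\ge\frac{\nu}{2(1+6\nu\ell\sqrt m/n)^2}.\tag{17}$$
By Theorem 1(c),
$$\|Ah\|^2\ge\min\{c^2,\sigma^2Y^2\}\ge\sigma^2Y^2-\sigma^4Y^4/(4c^2).$$
Finally, $\mathbb EY^4\le\mathbb E\|e\|^4=n(n+2)$ and $\sigma^2n(n+2)/(4c^2)\le1/n$. This proves (a).

**Step 5: exactness of the coupled design.** Let $\mu\le\gamma n^{-6k-2}$. Dropping a zero block, we have $Wz=(\Pi_kz_2,\ z_1-Dz_2)$. So (14) says that $(p^0,s)\in\mathcal A$, and (13) gives
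$$\|W(v_\mu-z^\star)\|\le\delta:=6\mu n^{2k+1/2}.$$
Apply (15) to the second block of $v_\mu$, and then use the second component of $W$ for its first block. This gives
$$\|v_\mu-z^\star\|_\infty\le(2n^{4k}+1)\delta\le18\gamma n^{-3/2}<\gamma .$$
By (16), $a_\mu\in\mathcal A$. Thus $\eta(\mu)=0$ and $p:=G(x^\star)\in\mathcal T_k\cap\partial F(x^\star)$. At $\varepsilon=0$, Theorem 2(b) and (15) give $\hat x=x^\star$.

**Step 6: a subspace of dimension at most $4k$.** Since $\langle p,x^\star\rangle\ge F(x^\star)-F(0)\ge2$, we have $\max_j|p_j|\ge2/n$. Factor
$$|p(t)|=\kappa\prod_i\big|\exp(2\pi\mathrm i(t-\phi_i)/n)-\rho_i\big|,\qquad\rho_i>0,\ \phi_i\in\mathbb R,$$
with at most $2k$ factors. The $i$th factor lies between $(1+\rho_i)|\sin(\pi(t-\phi_i)/n)|$ and $1+\rho_i$.

Choose a set $\Omega$ of $2k$ pixels containing a nearest pixel to each $\phi_i$. Outside $\Omega$,
$$|p_j|\ge n^{-2k}\max_{j'}|p_{j'}|\ge\beta:=2n^{-2k-1}.$$
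The complement of $\Omega$ consists of at most $2k$ arcs. On each arc $p$ has constant sign, because every real zero of $p$ is some $\phi_i$ modulo $n$. Let $S$ be the space of vectors that are constant on each arc. Then $\dim S\le4k$, and $S$ does not depend on $\varepsilon$.

Given $x\in K$, replace its values on each arc by their maximum if $p>0$ there, and by their minimum if $p<0$ there. The result $x'\in K\cap S$ satisfies $R(x')\le R(x)$ by the triangle inequality. It also satisfies $\langle p,x'-x\rangle\ge\beta\|x'-x\|_1$. Since $x^\star$ minimizes $F-\langle p,\cdot\rangle$,
$$\Lambda(x-x^\star)\ge F(x)-F(x')+\langle p,x'-x\rangle\ge\beta\|x'-x\|_1 .$$
Taking $x=x^\star$ shows that $x^\star\in S$. Hence $\Lambda\ge\beta\operatorname{dist}(\cdot,S)$.

**Step 7: the upper bound.** For $\mu=\sigma n^{2k+3}$, Steps 5 and 6 apply, and $\mu\beta=2\sigma n^2$. Use Theorem 2(c) when $\|e\|\le2n^2$ and Theorem 2(b) otherwise. Then
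$$\mathbb E\|Ah\|^2\le4\sigma^2\dim S+4\sigma^2\frac{\mathbb E\|e\|^4}{(2n^2)^2}\le17k\sigma^2.\qquad∎$$

## Appendix E: Proof of Theorem 4

(b) Dropping a zero block, the set $\mathcal A$ of Appendix C consists of the pairs $(p,u)$ with $u=(u_{\rm H},u_{\rm V})\in\partial\|\cdot\|_1(Lx^\star)$ and $Ap=L^*u$.

Call an edge *free* if $x^\star$ does not jump across it. Let $D$ be the periodic difference within a row. Take any $u^{\rm e},u^{\rm o}\in[-1,1]^N$ that equal the jump signs at the two nonfree edges of a row, and set
$$(u_{\rm H},u_{\rm V})=\begin{cases}(u^{\rm e},-\frac12D^*u^{\rm o})&\text{on even rows},\\(u^{\rm o},\ \frac12D^*u^{\rm o})&\text{on odd rows}.\end{cases}$$
Then $L^*u$ is zero on odd rows and equals $D^*(u^{\rm e}+u^{\rm o})$ on even rows. So $(L^*u,u)\in\mathcal A$, and $x^\star$ is certified.

For small $\mu$ we have $a_\mu\in\mathcal A$, and by (13) it is the unique minimum-norm element. It is therefore invariant under reflection in any row, which forces the form above. Its pair $(u^{\rm e},u^{\rm o})$ minimizes
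$$\|D^*(u^{\rm e}+u^{\rm o})\|^2+\|u^{\rm e}\|^2+\|u^{\rm o}\|^2+\tfrac12\|D^*u^{\rm o}\|^2 .$$

We claim that $|u^{\rm o}_j|<1$ at every free edge $j$. Suppose that $u^{\rm o}_j=1$, and note that $(DD^*z)_j\ge0$ wherever $z$ is maximal.

- If $u^{\rm e}_j=1$, the derivative of the objective in $u^{\rm e}_j$ is at least $2$. Decreasing $u^{\rm e}_j$ improves it.
- If $u^{\rm e}_j<1$, transferring a small amount from $u^{\rm o}_j$ to $u^{\rm e}_j$ changes the objective at the rate $2u^{\rm e}_j-2-(DD^*u^{\rm o})_j<0$.

Both cases contradict minimality, and $u^{\rm o}_j=-1$ is excluded in the same way. Every pixel touches a free horizontal edge, so also $\|u_{\rm V}\|_\infty<1$. Now
$$\Lambda(d)=\|L(x^\star+d)\|_1-\langle u,L(x^\star+d)\rangle\ge\sum_{j\text{ free}}(1-|u_j|)\,|(Ld)_j| ,$$
where $j$ runs over the free edges of the image. The right side is a seminorm whose null space is $S:=\operatorname{span}\{\mathbf 1,x^\star\}$. It therefore dominates $\beta\operatorname{dist}(d,S)$ for some $\beta>0$. By Theorem 2(b) and (c),
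$$(1-\theta)^2\,\mathbb E\|Ah\|^2\le2\sigma^2+\mathbb E\big[\|\varepsilon\|^2\,1_{\{\|\varepsilon\|>\mu\beta\}}\big]=2\sigma^2+o(\sigma^2).$$

(a) Here $R(x^\star)=2N$, $R_A(x^\star)=N$ and $\|Ax^\star\|=\sqrt N$. Hence $F'(x^\star;-x^\star)+R_A(x^\star)=-N$.

Let $g$ equal $e=\varepsilon/\sigma$ on $N$ fixed observed pixels, and zero elsewhere. Then
$$F'(x^\star;g)+R_A(g)\le2R(g)\le8\sqrt N\|g\|,$$
so $d:=g-8\|g\|x^\star/\sqrt N$ lies in $\mathcal G$. We have $\|Ad\|\le9\|g\|$ and, by symmetry, $\mathbb E\langle e,Ad\rangle=N$. The first inequality of (17) gives $\mathbb E\|P_{A\mathcal G}\,e\|^2\ge N/81$. Since $x^\star$ is certified, Fact 1, Theorem 1(c) and monotone convergence complete the proof. ∎
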